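\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dv}{div}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dir}{\overset{\rightarrow}{dir}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Lemma}[theorem]{Lemma}
\newtheorem{Proposition}[theorem]{Proposition}
\newtheorem{Assumption}[theorem]{Assumption}

\begin{document}

\title{Constraint Guided Gradient Descent on Unseen Data:\\ Convergence under Strictly Satisfiable Convex Output Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hard inequality constraints on a neural network are meant to hold for every input. The original convergence theorem for Constraint Guided Gradient Descent (\texttt{CGGD}) concerns only the training set, and it needs the shortest path to the feasible region in weight space. This work analyses a version of \texttt{CGGD} that checks the constraints on one fresh random sample per step, backpropagates their directions and lets the rescale factor grow. The data have compact support and all functions are subanalytic and locally Lipschitz. The loss is smooth and convex in the predictions. The constraints are convex in the predictions and are strictly satisfied by a known reference predictor, to which the network output is added. For dense ReLU networks of any depth and width, with weight decay, a bounded random initialisation and small generic step sizes, it is proved that the largest violation over the \emph{whole support of the data} tends to zero almost surely. If the distribution is a finite mixture of positive continuous subanalytic densities on compact convex sets, then the expected loss converges and every accumulation point is a Karush--Kuhn--Tucker point. The underlying problem is non-convex and non-smooth, and it may have infinitely many constraints. Other architectures with a linear final layer are covered whenever the iterates stay bounded. An example shows that a constant rescale factor does not suffice.
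\end{abstract}

\section{Introduction}

In many applications of deep learning, part of the correct behaviour of the model is known beforehand. Predictions have to stay within bounds, respect an ordering or a budget, or differ little between similar inputs. Such knowledge concerns every input, whereas a training step sees only a few. This raises the question whether ordinary gradient training can enforce it everywhere and still optimise the loss.

Van Baelen and Karsmakers \cite{CGGD} introduced Constraint Guided Gradient Descent (\texttt{CGGD}) for this purpose. When a constraint fails, \texttt{CGGD} adds a corrective direction that is rescaled to outweigh the gradient of the loss. Their aim is a network that satisfies the constraints on all data, unseen data included, and that locally minimises the loss. Their theorem gives convergence, for some sequence of step sizes, to the closure of the feasible region of the training set. It assumes access to the shortest path to that region in weight space, which backpropagation does not provide. The present work treats backpropagated directions, proves feasibility on the whole support of the data, and proves first-order optimality.

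Earlier guarantees fall into two groups. The first group obtains feasibility on unseen inputs by other means than the training dynamics. One option is to append a projection or correction layer \cite{HardNet,YangGuYuan}. This layer must also be run at test time, and it is suited to constraints that involve one input at a time. Another option is to bound the violation probability of a solution of a sampled problem \cite{Calafiore,Boero}, which presupposes that this problem has been solved.

The second group studies stochastic optimisation algorithms. Methods that sample one of possibly infinitely many constraints per step are known to converge for convex problems \cite{Nedic,Fercoq,Necoara}. Recent non-convex results concern finitely many smooth or weakly convex constraints under a regularity condition \cite{YangLi,LiuXu,Deng,Lanzillotta}. Constraints on a ReLU network are in general neither smooth nor weakly convex in the weights. Merging them into one expected violation does not help either, because no finite penalty on that quantity needs to be exact. For ReLU networks without constraints, convergence of stochastic gradient descent to critical points is known when the iterates are bounded \cite{DDKL,BLP}. No earlier result for a sampled gradient method appears to cover constraints that are non-convex, non-smooth and infinite in number at the same time.

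The contributions concern constraints that are convex in the predictions and strictly satisfied by a known reference predictor. Under the assumptions of Section~\ref{sec:CGGD} they are: (a) a proof that bounded runs of \texttt{CGGD} become feasible uniformly over all inputs, for every compactly supported distribution, with a bound on the number of violations during training, (b) a proof that these runs accumulate only at Karush--Kuhn--Tucker (KKT) points, for a class of subanalytic distributions, and (c) a proof that the runs are bounded for dense ReLU networks with weight decay and small steps. No overparametrisation, projection or search for a worst-case input is used.

\section{Constraint Guided Gradient Descent on Unseen Data}
\label{sec:CGGD}

A \textbf{sample} is a random vector $\xi\in\R^q$ with distribution $P$ and compact support $\Xi$. It may be one example or a mini-batch. It may also be an example from a finite training set paired with an unlabelled input drawn from a box, so that no fresh labels are needed. The predictions on the inputs contained in $\xi$ are collected in
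\[
\Phi(w,\xi):=z_0(\xi)+\Psi(w,\xi),
\]
where $\Psi$ is the output of a network with weights $w\in\R^n$ and $z_0$ is a fixed \textbf{reference predictor}. Given a loss $\ell$, a weight decay $\mu\geq0$ and constraints $\{C_i\}_{i=1}^N$ on the predictions, put
\[
f(w,\xi):=\ell(\Phi(w,\xi),\xi)+\tfrac{\mu}{2}\|w\|^2,\qquad c_i(w,\xi):=C_i(\Phi(w,\xi),\xi).
\]
The optimisation problem is
\begin{align*}
&\argmin_{w}\quad L(w):=\E f(w,\xi)\\
&\quad\text{s.t.}\qquad \forall \xi\in\Xi:\ c_i(w,\xi)\leq0,\ \text{ for } i=1,\ldots,N.
\end{align*}
The weights that satisfy all of these constraints form the \textbf{feasible region} $FR$.

Let $\xi_0,\xi_1,\ldots$ be independent samples. The update step is
\begin{equation}\label{eq:update}
w_{k+1}:=w_k-\eta_k\Big(\nabla f(w_k,\xi_k)+\rho_k\,m(w_k,\xi_k)\,\dir(w_k,\xi_k)\Big),
\end{equation}
where $\eta_k$ is the step size, $\rho_k$ is the rescale factor, and
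\[
\dir(w,\xi):=\sum_{i:\,c_i(w,\xi)>0}\nabla c_i(w,\xi),\qquad
m(w,\xi):=\max\{\varepsilon,\|\nabla_z\ell(\Phi(w,\xi),\xi)\|\}
\]
for a fixed $\varepsilon>0$. Here $\nabla$ refers to the weights and $\nabla_z$ to the predictions. A gradient that does not exist is read as $0$; this will happen with probability zero.

The update differs from the one in \cite{CGGD} in three respects. The direction is sampled and backpropagated, the norm is taken at the output of the network, and the rescale factor may vary. If $C_i$ is the signed distance to a convex set of admissible predictions, then a violated constraint contributes the backpropagated unit vector of the shortest path from that set to the prediction. The size of the violation is not used.

A function is called \textbf{tame} if it is locally Lipschitz and its graph is subanalytic. Compositions of analytic functions, maxima and minima are tame. This includes networks built from ReLU, pooling, sigmoid and softmax units.

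\begin{Assumption}\label{as:model}
The functions $\Psi,z_0,\ell,C_1,\ldots,C_N$ are defined everywhere and tame. Moreover:
\begin{enumerate}
\item[(i)] The weights split as $w=(w',w'')$, and $\Psi$ is linear in the final layer $w''$.
\item[(ii)] The gradient $\nabla_z\ell$ exists and is continuous, and $\ell(\cdot,\xi)$ is convex and non-negative for $\xi\in\Xi$.
\item[(iii)] Each $C_i(\cdot,\xi)$, $\xi\in\R^q$, is convex on every half-line starting at $z_0(\xi)$. There is $r>0$ such that $C_i(z_0(\xi),\xi)\leq-r$ for all $i$ and all $\xi\in\Xi$.
\end{enumerate}
\end{Assumption}

Condition (iii) does not involve the network, and it does not make $FR$ convex. The bounds, orderings and budgets in \cite{CGGD} are affine in the predictions, so they are covered whenever a tame reference satisfies them strictly. A constant reference is only a shift of the final bias. Constraints that couple the predictions $z,z'$ on two inputs are covered as well. For instance, $\|z-z'\|\leq\theta$ and $z\leq z'+\theta$ with $\theta>0$ admit the reference $z_0=0$.

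\begin{Assumption}\label{as:steps}
The step sizes are $\eta_k=\tau\bar\eta_k$ for a scale $\tau>0$, and the sequences $\bar\eta_k>0$ and $\rho_k\geq1$ are deterministic. With $\beta_k:=\eta_k\rho_k$ and $t_k:=\sum_{j<k}\eta_j$, the sequence $\beta_k$ is non-increasing and
\[
t_k\to\infty,\qquad \rho_k\to\infty,\qquad \beta_k\log t_k\to0 .
\]
\end{Assumption}

These conditions do not depend on $\tau$. The next assumption plays no role in the statements on feasibility.

\begin{Assumption}\label{as:data}
The distribution is a finite sum $P=\sum_Q\varphi_Q\vol_Q$. Each $Q\subset\R^q$ is a compact convex subanalytic set of any dimension, $\vol_Q$ is the Lebesgue measure of its affine hull restricted to $Q$, and $\varphi_Q:Q\to(0,\infty)$ is continuous. If $Q$ is a point, then $\vol_Q$ is the unit mass.
\end{Assumption}

This includes finite training sets and mixed discrete and continuous features. Since the inputs may be any tame function of $\xi$, it also includes data on curved or non-convex sets. In what follows, $\partial$ denotes the Clarke subdifferential \cite{Clarke}.

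\begin{Definition}[KKT point]\label{def:KKT}
Let $w\in FR$. Under Assumption~\ref{as:data}, let $c_{i,Q}$ be the restriction of $c_i$ to $\R^n\times\aff Q$. A vector $v$ is a \textbf{contact direction} at $w$ if there are $i$, $Q$, $\xi\in Q$ and $\nu$ with
\begin{equation}\label{eq:contact}
c_i(w,\xi)=0,\qquad (v,\nu)\in\partial c_{i,Q}(w,\xi),\qquad \langle\nu,\zeta-\xi\rangle\leq0\ \text{ for all }\zeta\in Q.
\end{equation}
If instead every $c_i$ is $C^1$, the contact directions are the gradients $\nabla c_i(w,\xi)$ with $\xi\in\Xi$ and $c_i(w,\xi)=0$. Let $\mathcal N(w)$ be the convex hull of the contact directions. Then $w$ is a \textbf{KKT point} if $0\in\partial L(w)$ or $0\in\partial L(w)+\lambda\mathcal N(w)$ for some $\lambda>0$. The set of KKT points is denoted by $\mathcal K$.
\end{Definition}

The two descriptions agree when both apply, because a zero of $c_i(w,\cdot)$ in $Q$ is a maximum. The definition is the multiplier rule for the constraint $\max_{i,\xi}c_i(w,\xi)\leq0$, with the maximum differentiated by the parametric optimality formula studied by Pauwels \cite{Pauwels}.

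Write $c_i^+:=\max\{c_i,0\}$. Let $M_T$ be the number of steps $k<T$ at which $w_k$ violates a constraint on the sample $\xi_k$, and let $VP(w)$ be the probability that $w$ violates a constraint on a new sample. The main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:model} and~\ref{as:steps} hold. Let $w_0$ have a density and be independent of the samples. For all but countably many $\tau>0$, the following hold almost surely on the event that the iterates of \eqref{eq:update} are bounded.
\begin{enumerate}
\item[(a)] The largest violation vanishes: $\max_{i}\max_{\xi\in\Xi}c_i^+(w_k,\xi)\to0$.
\item[(b)] Both $M_T$ and $\sum_{k<T}VP(w_k)$ are $O(t_T/\beta_T)$.
\item[(c)] If Assumption~\ref{as:data} holds, or if every $c_i$ is $C^1$, then $t_T^{-1}\sum_{k<T}\eta_k\dist(w_k,\mathcal K)\to0$.
\item[(d)] If Assumption~\ref{as:data} holds with subanalytic densities $\varphi_Q$, then $L(w_k)$ converges and every accumulation point of $(w_k)$ is a KKT point.
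\end{enumerate}
\end{theorem}

The proof (Appendix~\ref{app:main}) builds on the differential inclusion method \cite{BHS,DDKL,BLP}. That method does not apply directly. The mean update is unbounded as $\rho_k\to\infty$, and the factor $m$ means that it need not be the gradient of any penalised loss. The proof therefore (i) measures time by the total strength of the loss and the constraints, a type of time change that is familiar from limit theorems for stochastic processes \cite{Kurtz}, (ii) shows that the limiting trajectories cannot leave $FR$, and (iii) shows that the averaged corrections are orthogonal to these trajectories, so that the loss decreases.

A small example illustrates step (iii). Let $c(w,\xi)=w^{(2)}-|\xi-w^{(1)}|$, with $\xi$ uniform on $[0,1]$ and $0<w^{(1)}<1$. As is common for ReLU networks, the worst input lies on a kink that moves with the weights. The feasible region is given by $w^{(2)}\leq0$ and has normal $(0,1)$. Yet every sampled direction is $(1,1)$ or $(-1,1)$, and the subdifferential in $w$ at the worst input is $[-1,1]\times\{1\}$. A multiplier rule based on this set would call every boundary point stationary for $L(w)=\frac12w^{(1)}-w^{(2)}$, although $L$ decreases along the boundary. Condition \eqref{eq:contact} retains only $(0,1)$. Random sampling produces this direction on average, because the violating inputs lie on both sides of the kink. Lemma~\ref{lem:average} uses the divergence theorem to prove that this balance always occurs under Assumption~\ref{as:data}.

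\section{Results for Dense Networks and Schedules}
\label{sec:results}

For the architecture used in \cite{CGGD}, boundedness does not have to be assumed. Fix $B>0$ such that $\ell(z_0(\xi),\xi)\leq B$ on $\Xi$. The two statements of this section are proved in Appendix~\ref{app:rest}.

\begin{theorem}\label{thm:relu}
Let Assumptions~\ref{as:model} and~\ref{as:steps} hold with $\mu>0$, and let $\|w_0\|\leq R_0$. Let $\Psi$ be given by a dense network with $D$ affine layers and ReLU activations in the hidden layers. There is $\beta^*>0$, which depends on the hidden widths only through $R_0$, such that $\beta_0\leq\beta^*$ implies
\[
\|w_k\|^2\leq D\max\{R_0^2,2B/\mu\}\qquad\text{and}\qquad M_T\leq\frac{R_0^2+4Bt_T}{r\varepsilon\beta_T}
\]
for all $k$ and $T$. This holds for every sequence of samples in $\Xi$ along which the gradients in \eqref{eq:update} exist. In particular, for $w_0$ and $\tau$ as in Theorem~\ref{thm:main}, statements (a)--(d) hold with probability one.
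\end{theorem}

Exact feasibility follows from an arbitrarily small margin. Suppose that training uses $C_i+\theta$ in place of $C_i$, with $0<\theta<r$. Assumption~\ref{as:model} still holds. By Theorem~\ref{thm:main}(a), from some finite random step onwards, \emph{every} iterate satisfies the original constraints on \emph{all} of $\Xi$.

The schedule determines the bound on the number of violations. For $\eta_k\asymp k^{-1/2}$ and $\beta_k\asymp(\log k)^{-2}$ it is $O(\sqrt T\log^2T)$. For the slower schedule $\eta_k\asymp1/k$ and $\beta_k\asymp(\log\log k)^{-2}$ it is $O(\log T\,(\log\log T)^2)$. The next example shows that neither $\rho_k\to\infty$ nor $\beta_k\to0$ can be dropped.

\begin{Proposition}\label{prop:sharp}
Let $\Phi(w,\xi)=w\in\R$ with $\xi$ uniform on $[0,1]$, and let $C(z,\xi)=z-1-\xi$. Let $\mu=0$ and $\ell(z,\xi)=\frac12(z-y)^2$ with $y=2+\varepsilon$. The only KKT point is $w=1$. Suppose that $w_0$ is bounded, $\eta_k\to0$ and $t_k\to\infty$.
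\begin{enumerate}
\item[(a)] If $\rho_k=\rho>1$ is constant, then $w_k\to1+1/\rho$ and $VP(w_k)\to1/\rho$ in probability.
\item[(b)] If $\inf_k\beta_k>0$, then $(w_k)$ does not converge.
\end{enumerate}
\end{Proposition}

With the factor $1.5$ of \cite{CGGD} and sampled constraints, the limiting model in this example fails on two thirds of the inputs. For $\eta_k=\tau(k+1)^{-a}$ with $0<a\leq1$ and $\rho_k=1.5(k+1)^b$, Assumption~\ref{as:steps} holds when $0<b<a$. For $b=0$ and for $b\geq a$, the iterates in the example do not converge to the solution.

\section{Conclusion}

With a growing rescale factor, sampled and backpropagated directions are enough for \texttt{CGGD} to enforce strictly satisfiable convex output constraints, in the limit, on the whole support of the data. For the subanalytic distributions described above, its accumulation points are also first-order optimal for the constrained problem. These statements hold for bounded runs with generic step sizes, and boundedness was proved for dense ReLU networks with weight decay and small steps. Part of the aim of \cite{CGGD} remains open: a KKT point need not be a local minimum, and constraints without a strictly feasible reference are not covered. No rate was obtained for the loss or for the largest violation.

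\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Assumptions~\ref{as:model} and~\ref{as:steps} are in force throughout this appendix. The following published facts are used.

\begin{enumerate}
\item[(F1)] Bounded subanalytic sets are definable in the o-minimal structure $\R_{\mathrm{an},\exp}$. First-order formulas preserve definability, so derivatives and Clarke subdifferentials of definable functions are definable. A definable set is a finite union of definable $C^1$ manifolds on each of which a given definable map is $C^1$. A definable family of non-empty sets has a definable selection. See \cite{DM}.

\item[(F2)] Let $h$ be tame and let $\gamma$ be a Lipschitz curve. For almost every $s$,
\[
(h\circ\gamma)'(s)=\langle v,\dot\gamma(s)\rangle\quad\text{for all }v\in\partial h(\gamma(s))
\]
\cite[Theorem~5.8]{DDKL}. The same chain rule holds for $h(w)=\E\tilde h(w,\xi)$ if $\tilde h$ is continuous, subanalytic, and locally Lipschitz in $w$ uniformly over $\xi\in\Xi$ \cite[Theorem~3.10]{BLP}.

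\item[(F3)] Parametrised Lebesgue integrals of bounded subanalytic functions over bounded subanalytic sets, with parameters in a ball, are definable in $\R_{\mathrm{an},\exp}$ \cite{CM}.

\item[(F4)] Consider real martingale differences that are bounded by $b$ and whose conditional variances sum to at most $\sigma^2$. The probability that some partial sum has absolute value at least $\theta$ is at most $2\exp(-\theta^2/(2\sigma^2+2b\theta))$ \cite{Freedman}.
\end{enumerate}

The first step is to make sure that the iterates avoid the kinks. Call $w$ \textbf{regular} if $f(\cdot,\xi)$, $c_i(\cdot,\xi)$ and $c_i^+(\cdot,\xi)$ are differentiable at $w$ for $P$-almost every $\xi$. Under Assumption~\ref{as:data} it is also required that each $c_{i,Q}$ is differentiable at $(w,\xi)$ for $\vol_Q$-almost every $\xi$. By the theorems of Rademacher and Fubini, almost every $w$ is regular. At a regular point, dominated convergence gives $\nabla L(w)=\E\nabla f(w,\xi)$. Moreover $\dir(w,\xi)=\sum_i\nabla c_i^+(w,\xi)$ for almost every $\xi$, because $c_i^+$ is minimal where $c_i\leq0$. Arguments like the next one appear in \cite{Bianchi,BLP}.

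\begin{Lemma}\label{lem:regular}
Let $w_0$ have a density and be independent of the samples. For all but countably many $\tau$, every $w_k$ has a density. Hence, almost surely, all iterates are regular and all gradients in \eqref{eq:update} exist.
\end{Lemma}

\begin{proof}
Write \eqref{eq:update} as $w_{k+1}=w_k-\tau F_k(w_k,\xi_k)$, where $F_k$ does not depend on $\tau$ and is definable on bounded boxes. By (F1), each $F_k(\cdot,\xi)$ is $C^1$ on an open set of full measure. At a pair $(w,\xi)$ with $w$ in this set, $\det(I-\tau D_wF_k(w,\xi))$ vanishes for at most $n$ values of $\tau$. The product of the Lebesgue measure and $P$ is $\sigma$-finite. Therefore the determinant vanishes on a set of positive measure for only countably many $\tau$. Exclude these values for every $k$.

For the remaining $\tau$ and $P$-almost every $\xi$, the map $w\mapsto w-\tau F_k(w,\xi)$ is a local diffeomorphism on an open set of full measure. Its preimages of null sets are null. Since $\xi_k$ is independent of $w_k$, the claim follows by induction.
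\end{proof}

For each sample, backpropagation through tame units returns the true gradient at almost every $w$ \cite{BP}. So it almost surely computes \eqref{eq:update} exactly.

The next lemma expresses that the constraints dominate the loss. Call a diagonal matrix $\Lambda$ with entries in $[0,1]$ a \textbf{scaling} if $\Psi(e^{s\Lambda}w,\xi)=e^s\Psi(w,\xi)$ for all $s,w,\xi$. This is the quasi-homogeneity of \cite{Kunin}. The projection onto the final layer is always a scaling. Fix a scaling and put
\[
V(w):=\tfrac12\langle w,\Lambda w\rangle,\qquad X(w,\xi):=m(w,\xi)\,\big|\{i: c_i(w,\xi)>0\}\big|,\qquad X_k:=X(w_k,\xi_k).
\]
For $R>0$, let $G=G(R)\geq1$ bound $m$ and the Lipschitz constants of $f(\cdot,\xi)$ and $c_i(\cdot,\xi)$ on the ball of radius $R+1$, uniformly over $\xi\in\Xi$. The estimate is in the spirit of the perceptron bound \cite{Novikoff}.

\begin{Lemma}\label{lem:dominance}
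Wherever the gradient exists,
\begin{equation}\label{eq:euler}
\langle\nabla c_i(w,\xi),\Lambda w\rangle\geq c_i(w,\xi)-C_i(z_0(\xi),\xi).
\end{equation}
Suppose that $\|w_k\|\leq R$, $\xi_k\in\Xi$, $\eta_kG^2\leq B$ and $2NG^3\beta_k\leq r$, and that the gradients in \eqref{eq:update} exist. Then
\begin{equation}\label{eq:V}
V(w_{k+1})\leq(1-2\mu\eta_k)V(w_k)+2B\eta_k-\tfrac r2\beta_kX_k .
\end{equation}
\end{Lemma}

\begin{proof}
The function $\phi(s):=C_i(z_0(\xi)+s\Psi(w,\xi),\xi)$ is convex on $[0,\infty)$. For $s>0$ it equals $c_i(e^{(\log s)\Lambda}w,\xi)$. Hence $\langle\nabla c_i,\Lambda w\rangle=\phi'(1)\geq\phi(1)-\phi(0)$, which is \eqref{eq:euler}. The same argument for $\ell$ gives $\langle\nabla f,\Lambda w\rangle\geq2\mu V(w)-B$ when $\xi\in\Xi$.

By \eqref{eq:euler}, every violated constraint satisfies $\langle\nabla c_i,\Lambda w\rangle\geq r$. Also $\|w_{k+1}-w_k\|\leq G(\eta_k+\beta_kX_k)$. Expanding the quadratic $V$ gives
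\[
V(w_{k+1})\leq V(w_k)-\eta_k(2\mu V(w_k)-B)-r\beta_kX_k+G^2\eta_k^2+G^2\beta_k^2X_k^2 .
\]
Since $X_k\leq NG$, the last two terms are at most $B\eta_k$ and $\frac r2\beta_kX_k$.
\end{proof}

The time change is introduced next. For regular $w$ put
\[
p(w):=\E X(w,\xi),\qquad u(w):=\frac{\E[m(w,\xi)\dir(w,\xi)]}{p(w)},
\]
with $u(w):=0$ if $p(w)=0$. When $p(w)>0$, the vector $u(w)$ is a weighted average of gradients of violated constraints. Define
\[
\delta_k:=\eta_k+\beta_kp(w_k),\qquad s_k:=\sum_{j<k}\delta_j,\qquad \alpha_k:=\frac{\eta_k}{\delta_k}=\frac1{1+\rho_kp(w_k)}.
\]
The update becomes
\begin{equation}\label{eq:clock}
w_{k+1}=w_k-\delta_kg_k+e_k,\qquad g_k:=\alpha_k\nabla L(w_k)+(1-\alpha_k)u(w_k),
\end{equation}
where $e_k$ has mean zero given $\mathcal F_k:=\sigma(w_0,\xi_0,\ldots,\xi_{k-1})$. If $\|w_k\|\leq R$, then $\|g_k\|\leq G$, however large $\rho_k$ is.

From now on, $w_0$ and $\tau$ are as in Lemma~\ref{lem:regular}. It suffices to work on the event $E_R:=\{\sup_k\|w_k\|\leq R\}$ for a fixed positive integer $R$. The following lemma shows that the two clocks are comparable and that the noise is negligible.

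\begin{Lemma}\label{lem:noise}
Almost surely on $E_R$, it holds that $s_k=O(t_k)$, and for every $S'>0$,
\[
\max_{l\geq k:\ s_l-s_k\leq S'}\Big\|\sum_{j=k}^{l}e_j\Big\|\longrightarrow0\qquad\text{as }k\to\infty .
\]
\end{Lemma}

\begin{proof}
Consider the blocks $I_j:=\{k: j\leq t_k<j+1\}$. For large $j$, the sum of $\eta_k$ over $I_j$ lies in $[\frac12,2]$. The numbers $b_j:=\max_{k\in I_j}\beta_k$ satisfy $b_j\log j\to0$. On $E_R$, summing \eqref{eq:V} gives, for large $j$,
\begin{equation}\label{eq:block}
\sum_{k\in I_j}\beta_kX_k\leq S_0:=(R^2+8B)/r .
\end{equation}
Put $S:=S_0+4$. For $k\in I_j$, let $\chi_k$ be the indicator of the event that $\|w_k\|\leq R$ and $\sum_{l\in I_j,\,l\leq k}\delta_l\leq S$. It is $\mathcal F_k$-measurable, so
\[
Z_k:=\chi_k\big(e_k,\ \beta_k(p(w_k)-X_k)\big)\in\R^{n+1}
\]
is a martingale difference. When $\chi_k=1$, one has $X_k^2\leq NGX_k$. Together with $\eta_k\leq\beta_k$, this gives a constant $K$ such that
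\[
\|Z_k\|\leq Kb_j,\qquad \E[\|Z_k\|^2\mid\mathcal F_k]\leq K\chi_k\big(\eta_k^2+\beta_k^2p(w_k)\big)\leq Kb_j\chi_k\delta_k .
\]
The conditional variances in $I_j$ therefore sum to at most $KSb_j$. Apply (F4) to each coordinate. For every $\theta>0$ there is $K_\theta>0$ such that a partial sum of the $Z_k$ in $I_j$ exceeds $\theta$ in norm with probability at most $2(n+1)e^{-K_\theta/b_j}$. This is summable in $j$. By the Borel--Cantelli lemma, the largest partial sum in $I_j$ tends to zero almost surely.

Suppose that, on $E_R$, a block $I_j$ has a first index $k$ with $\chi_k=0$. The last coordinate of the partial sum before $k$ and \eqref{eq:block} give
\[
S<\sum_{l\in I_j,\,l\leq k}\delta_l\leq\delta_k+2+S_0+o(1).
\]
Since $\delta_k\leq(1+NG)\beta_k\to0$, this is impossible for large $j$. So eventually $\chi_k=1$, and the sum of $\delta_k$ over each block lies in $[\frac12,S]$. The upper bound gives $s_k=O(t_k)$. By the lower bound, a window of length $S'$ in the new clock meets a bounded number of blocks, which gives the second claim.
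\end{proof}

The rest of the argument is deterministic. Fix an outcome in $E_R$ for which Lemmas~\ref{lem:regular} and~\ref{lem:noise} hold. Note that $s_k\geq t_k\to\infty$ and $\|w_{k+1}-w_k\|\to0$.

\begin{Definition}[Limit curve]
Let $\bar w$ be the piecewise affine curve with $\bar w(s_k)=w_k$. A \textbf{limit curve} is a locally uniform limit $\gamma:\R\to\R^n$ of shifts $\bar w(\sigma_j+\cdot)$ with $\sigma_j\to\infty$. Further, $\Gamma(w)$ denotes the convex hull of the compact set of all $g$ for which $(w,g)$ is an accumulation point of $(w_k,g_k)$.
\end{Definition}

\begin{Lemma}\label{lem:limit}
Every sequence $\sigma_j\to\infty$ has a subsequence that produces a limit curve. Every limit curve is Lipschitz and satisfies $-\dot\gamma(s)\in\Gamma(\gamma(s))$ for almost every $s$.
\end{Lemma}

\begin{proof}
Let $\bar g:=g_k$ on $[s_k,s_{k+1})$. By \eqref{eq:clock} and Lemma~\ref{lem:noise},
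\[
\bar w(\sigma_j+s)=\bar w(\sigma_j)-\int_0^s\bar g(\sigma_j+s')\,ds'+o(1),
\]
locally uniformly in $s$. Since $\|\bar g\|\leq G$, the Arzel\`a--Ascoli theorem gives the subsequence and the Lipschitz property.

Fix $\omega\in\mathbb Q^n$. Fatou's lemma on each interval, followed by Lebesgue differentiation, gives for almost every $s$
\[
\langle\omega,-\dot\gamma(s)\rangle\leq\limsup_j\,\langle\omega,\bar g(\sigma_j+s)\rangle\leq\max_{g\in\Gamma(\gamma(s))}\langle\omega,g\rangle .
\]
As $\Gamma(\gamma(s))$ is compact and convex, these countably many inequalities imply the inclusion.
\end{proof}

Feasibility can now be proved. The function $V$ forces every infeasible piece of a limit curve to start on $FR$. Freezing the factor $m$ at that starting point then shows that no such piece can start.

\begin{Lemma}\label{lem:feasible}
Every limit curve lies in $FR$.
\end{Lemma}

\begin{proof}
Let $w\notin FR$ with $\|w\|\leq R$. The $c_i$ are continuous and $\Xi$ is the support of $P$, so $p$ is bounded below by a positive constant near $w$. Since $\rho_k\to\infty$, it follows that $\alpha_k\to0$ along every subsequence with $w_k\to w$. Hence $\Gamma(w)$ consists of convex combinations of limits of $u(w_k)$. By \eqref{eq:euler},
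\begin{equation}\label{eq:push}
\langle g,\Lambda w\rangle\geq r\quad\text{and so}\quad\|g\|\geq r/R,\qquad\text{for all }g\in\Gamma(w).
\end{equation}

Suppose that the open set $\{s:\gamma(s)\notin FR\}$ is not empty. On this set $(V\circ\gamma)'\leq-r$ almost everywhere. As $V\circ\gamma$ is bounded, each component is a bounded interval. Let $s^*$ be the left endpoint of one of them. Then $w^*:=\gamma(s^*)\in FR$. Define
\[
H(w):=\E\Big[m(w^*,\xi)\sum_ic_i^+(w,\xi)\Big].
\]
Then $H\geq0$, $H(w^*)=0$, and $H$ satisfies the chain rule (F2).

Since $m$ is continuous and at least $\varepsilon$, there is an open neighbourhood $W$ of $w^*$ on which
\[
|m(w,\xi)-m(w^*,\xi)|\leq\frac{r}{2RG}\,m(w,\xi)\qquad\text{for all }\xi\in\Xi.
\]
At an iterate $w_k\in W$, the function $H$ is differentiable with gradient $\E[m(w^*,\xi)\dir(w_k,\xi)]$. Therefore
\[
\|\nabla H(w_k)-p(w_k)u(w_k)\|\leq\frac r{2R}\,p(w_k).
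\]
Divide by $p(w_k)$ and pass to the limit along subsequences with $w_k\to w\in W\setminus FR$. Along these, $p(w_k)$ stays between two positive constants. The graph of $\partial H$ is closed and its values are convex. Hence for every $g\in\Gamma(w)$ there are $\lambda>0$ and $v\in\partial H(w)$ with $\|\lambda v-g\|\leq r/(2R)$. By \eqref{eq:push},
\[
\lambda\langle v,g\rangle\geq\|g\|\Big(\|g\|-\frac r{2R}\Big)>0 .
\]
Taking $g=-\dot\gamma(s)$ shows that $(H\circ\gamma)'<0$ almost everywhere on an interval immediately to the right of $s^*$. This contradicts $H\geq0=H(\gamma(s^*))$.
\end{proof}

The next two lemmas concern optimality. In both, either Assumption~\ref{as:data} holds or every $c_i$ is $C^1$. The first identifies the average correction near $FR$.

\begin{Lemma}\label{lem:average}
Let $w^j\to w\in FR$ be regular points with $p(w^j)>0$. Then every accumulation point of $u(w^j)$ belongs to $\mathcal N(w)$.
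\end{Lemma}

\begin{proof}
If $c_i(w^j,\xi^j)>0$ and $\xi^j\to\xi$ in $\Xi$, then $c_i(w,\xi)=0$. In the $C^1$ case, the gradients averaged in $u(w^j)$ therefore approach the compact convex set $\mathcal N(w)$ uniformly, and the claim follows.

Now let Assumption~\ref{as:data} hold. For a pair $(i,Q)$, write $c:=c_{i,Q}$ and $U_j:=\{\xi\in Q: c(w^j,\xi)>0\}$. The vector $u(w^j)$ is a convex combination, over the pairs with $\vol_Q(U_j)>0$, of the vectors
\begin{equation}\label{eq:piece}
\frac{\int_{U_j}m(w^j,\xi)\varphi_Q(\xi)\nabla c(w^j,\xi)\,d\vol_Q}{\int_{U_j}m(w^j,\xi)\varphi_Q(\xi)\,d\vol_Q}.
\end{equation}
By passing to subsequences, it suffices to treat one pair for which \eqref{eq:piece} is defined for all $j$ and converges.

Let $\pi_j$ be the law of
\[
(\xi,v,\nu):=\big(\xi,\nabla c(w^j,\xi),\nabla_\xi c(w^j,\xi)\big)
\]
when $\xi$ is uniform on $U_j$. These laws are supported in a common compact set, so a subsequence converges weakly to a law $\pi$. On the support of $\pi$ one has $c(w,\xi)=0$ and $(v,\nu)\in\partial c(w,\xi)$. Let $(\bar v(\xi),\bar\nu(\xi))$ be the conditional mean of $(v,\nu)$ given $\xi$ under $\pi$. By convexity it belongs to $\partial c(w,\xi)$ almost surely.

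It remains to check the last condition in \eqref{eq:contact} for $\bar\nu(\xi)$. This is trivial if $Q$ is a point. Otherwise, fix $\zeta\in Q$ and a smooth function $\psi\geq0$, and put $Y(\xi):=\psi(\xi)(\zeta-\xi)$. Since $Q$ is convex, $Y$ has a non-positive outward component on the relative boundary of $Q$. The function $h_j:=c^+(w^j,\cdot)$ is Lipschitz and non-negative. On $Q$, its gradient is almost everywhere $\mathbf 1_{U_j}\nabla_\xi c(w^j,\cdot)$. The divergence theorem in $\aff Q$ gives $\int_Q\dv(h_jY)\,d\vol_Q\leq0$. Hence
\[
\int_{U_j}\langle\nabla_\xi c(w^j,\xi),Y\rangle\,d\vol_Q\leq-\int_{U_j}h_j\dv Y\,d\vol_Q\leq\max_Qh_j\cdot\max_Q|\dv Y|\cdot\vol_Q(U_j).
\]
Divide by $\vol_Q(U_j)$. Since $w\in FR$, one has $\max_Qh_j\to0$, and in the limit
\[
\int\psi(\xi)\,\langle\bar\nu(\xi),\zeta-\xi\rangle\,d\pi\leq0 .
\]
As $\psi\geq0$ is arbitrary, $\langle\bar\nu(\xi),\zeta-\xi\rangle\leq0$ almost surely. This holds simultaneously for a countable dense set of $\zeta\in Q$, and then for all $\zeta\in Q$. So $\bar v(\xi)$ is almost surely a contact direction.

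Finally, $m(w^j,\cdot)\varphi_Q$ converges uniformly to the positive continuous function $m(w,\cdot)\varphi_Q$. The limit of \eqref{eq:piece} is therefore
\[
\frac{\int m(w,\xi)\varphi_Q(\xi)\,\bar v(\xi)\,d\pi}{\int m(w,\xi)\varphi_Q(\xi)\,d\pi},
\]
which belongs to $\mathcal N(w)$.
\end{proof}

The last lemma states that contact directions are orthogonal to any motion inside $FR$. It is a form of the conservativity theorem of Pauwels \cite{Pauwels}. A proof, based on the same idea of definable selection, is included for completeness.

\begin{Lemma}\label{lem:orthogonal}
Let $\gamma$ be a bounded Lipschitz curve in $FR$. For almost every $s$, one has $\langle v,\dot\gamma(s)\rangle=0$ for all $v\in\mathcal N(\gamma(s))$.
\end{Lemma}

\begin{proof}
It suffices to consider contact directions. In the $C^1$ case, $c_i(\gamma(s),\xi)=0$ means that $c_i(\gamma(\cdot),\xi)$ is maximal at $s$. The claim then holds wherever $\gamma$ is differentiable.

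Under Assumption~\ref{as:data}, the intersection of $FR$ with a ball is definable. The claim is proved for almost every $s\in\gamma^{-1}(A)$, for every bounded definable $A\subset FR$, by induction on $\dim A$. The empty set is the base case. By (F1), $A$ may be taken to be a $C^1$ manifold. If $s$ is a non-isolated point of $\gamma^{-1}(A)$ at which $\gamma$ is differentiable, then $\dot\gamma(s)$ lies in the tangent space $T_{\gamma(s)}A$. This covers almost every $s\in\gamma^{-1}(A)$. Let $A'$ be the definable set of $w\in A$ that have a contact direction not orthogonal to $T_wA$. By the induction hypothesis, it is enough to show that $\dim A'<\dim A$.

Suppose otherwise. By (F1), there are a non-empty relatively open subset of $A$, a pair $(i,Q)$, and $C^1$ maps $\xi(w),v(w),\nu(w)$ on that subset which satisfy \eqref{eq:contact}, with $v(w)$ not orthogonal to $T_wA$. Choose a short $C^1$ curve $w(s)$ in this subset along which $\langle v,\dot w\rangle\neq0$, and write $\xi(s):=\xi(w(s))$. Since $c_{i,Q}(w(s),\xi(s))=0$, the chain rule (F2) gives
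\[
\langle v,\dot w\rangle+\langle\nu,\dot\xi\rangle=0\qquad\text{almost everywhere.}
\]
By \eqref{eq:contact}, the function $s'\mapsto\langle\nu(w(s)),\xi(s')\rangle$ is maximal at $s'=s$. So $\langle\nu,\dot\xi\rangle=0$ at interior times, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) By Lemma~\ref{lem:limit}, every accumulation point of $(w_k)$ equals $\gamma(0)$ for a limit curve $\gamma$. It lies in $FR$ by Lemma~\ref{lem:feasible}. The largest violation is a continuous function of $w$ that vanishes on $FR$, so it tends to zero.

(b) Inequality \eqref{eq:V} holds for all large $k$, and summing it gives $\sum_{k<T}\beta_kX_k=O(t_T)$. Lemma~\ref{lem:noise} gives $\sum_{k<T}\beta_kp(w_k)\leq s_T=O(t_T)$. The claim follows because $\beta_k\geq\beta_T$ for $k<T$, $X_k\geq\varepsilon$ at a violation, and $p\geq\varepsilon\,VP$.

Parts (c) and (d) rest on a descent inequality. For $w\in FR$ put
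\[
\mathcal G(w):=\conv\big(\partial L(w)\cup\mathcal N(w)\big),\qquad\kappa(w):=\dist(0,\mathcal G(w)).
\]
The map $\mathcal G$ is locally bounded and has a closed graph, so $\kappa$ is lower semicontinuous on $FR$. Taking limits and convex combinations in \eqref{eq:euler} shows that $\langle v,\Lambda w\rangle\geq r$ for all $v\in\mathcal N(w)$. Thus $0\notin\mathcal N(w)$, and $\kappa(w)=0$ if and only if $w\in\mathcal K$.

By \eqref{eq:clock} and Lemma~\ref{lem:average}, $\Gamma(w)\subset\mathcal G(w)$ for $w\in FR$. Let $\gamma$ be a limit curve. For almost every $s$,
\[
-\dot\gamma(s)=\alpha v+(1-\alpha)u,\qquad \alpha\in[0,1],\quad v\in\partial L(\gamma(s)),\quad u\in\mathcal N(\gamma(s)),
\]
where $\alpha=1$ and the last term is absent if $\mathcal N(\gamma(s))$ is empty. Lemma~\ref{lem:orthogonal} and (F2) give $\|\dot\gamma\|^2=-\alpha(L\circ\gamma)'$. If $\dot\gamma\neq0$ this forces $\alpha>0$, and if $\dot\gamma=0$ then $(L\circ\gamma)'=0$. In both cases
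\begin{equation}\label{eq:descent}
(L\circ\gamma)'(s)\leq-\|\dot\gamma(s)\|^2\leq-\kappa(\gamma(s))^2\qquad\text{for almost every }s.
\end{equation}

(c) Put $d(w):=\min\{1,\dist(w,\mathcal K)\}$ and fix $\theta>0$. By lower semicontinuity and compactness, there is $a>0$ such that $\kappa(w)^2\geq a(d(w)-\theta)$ for all $w\in FR$ with $\|w\|\leq R$. Lemma~\ref{lem:limit} and \eqref{eq:descent} imply
\[
\limsup_{j\to\infty}\Big[L(\bar w(j+1))-L(\bar w(j))+a\int_j^{j+1}\big(d(\bar w(s))-\theta\big)\,ds\Big]\leq0 .
\]
Average over $j$. The loss terms telescope and $L$ is bounded on the ball. Since $\theta$ is arbitrary, $S^{-1}\int_0^Sd(\bar w(s))\,ds\to0$ as $S\to\infty$. As $\|w_{k+1}-w_k\|\to0$, it follows that
\[
\sum_{k<T}\eta_kd(w_k)\leq\sum_{k<T}\delta_kd(w_k)=o(s_T)=o(t_T).
\]
In particular $\mathcal K$ is not empty. On the ball, $\dist(\cdot,\mathcal K)$ is then at most a constant multiple of $d$, which proves (c).

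(d) By (F3), $L$ is definable on every ball. Hence $\mathcal K_R:=\{w\in\mathcal K:\|w\|\leq R\}$ is definable. The set $L(\mathcal K_R)$ is finite. Otherwise it would contain an interval, and (F1) would give a $C^1$ curve $w(s)$ in $\mathcal K_R$, defined on a compact interval, with $L(w(s))=s$. At each point of this curve, some element of $\partial L$ is zero or a multiple of an element of $\mathcal N$. Lemma~\ref{lem:orthogonal} and (F2) would then give $(L\circ w)'=0$ almost everywhere, which is absurd.

Suppose that $L(\bar w(s))$ does not converge. Choose $a<a'$ strictly between its lower and upper limits, with $a\notin L(\mathcal K_R)$. There are times $\sigma_j\to\infty$ and $\sigma_j'>\sigma_j$ such that $L\circ\bar w$ equals $a$ at $\sigma_j$, equals $a'$ at $\sigma_j'$, and is at least $a$ in between. Pass to a subsequence for which the shifts by $\sigma_j$ converge to a limit curve $\gamma$. Locally uniform convergence implies $\liminf_j(\sigma_j'-\sigma_j)>0$. So $L(\gamma(s))\geq a=L(\gamma(0))$ for all small $s>0$. But $\gamma(0)\notin\mathcal K$, so $\kappa\circ\gamma$ is bounded away from zero near $0$. This contradicts \eqref{eq:descent}.

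Hence $L(\bar w(s))$, and with it $L(w_k)$, converges. The loss is then constant on every limit curve $\gamma$. By \eqref{eq:descent} and lower semicontinuity, $\kappa(\gamma(0))=0$. So every accumulation point of $(w_k)$ is a KKT point.
\end{proof}

\section{Proofs of Theorem \ref{thm:relu} and Proposition \ref{prop:sharp}}
\label{app:rest}

For dense ReLU networks there is a positive definite scaling, so that Lemma~\ref{lem:dominance} controls all the weights.

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Let $\Lambda$ equal $1/D$ on every weight matrix and $l/D$ on the bias of layer $l$. By positive homogeneity of ReLU, replacing $w$ by $e^{s\Lambda}w$ multiplies the output of layer $l$ by $e^{sl/D}$. So $\Lambda$ is a scaling, and
\[
\frac{\|w\|^2}{2D}\leq V(w)\leq\frac{\|w\|^2}{2}.
\]
Put $V^*:=\max\{R_0^2/2,B/\mu\}$, $R:=\sqrt{2DV^*}$, $G:=G(R)$ and
\[
\beta^*:=\min\Big\{\frac B{G^2},\ \frac r{2NG^3},\ \frac1{2\mu}\Big\}.
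\]
The operator norm of each weight matrix and the norm of each bias are at most $\|w\|$. Hence $G$ can be chosen independently of the hidden widths.

Let $\beta_0\leq\beta^*$, so that $\eta_k\leq\beta_k\leq\beta^*$ for all $k$. If $V(w_k)\leq V^*$, then $\|w_k\|\leq R$, and \eqref{eq:V} gives
\[
V(w_{k+1})\leq(1-2\mu\eta_k)V^*+2B\eta_k\leq V^*.
\]
The first bound follows by induction. Summing \eqref{eq:V} then yields
\[
\frac r2\,\varepsilon\beta_TM_T\leq\frac r2\sum_{k<T}\beta_kX_k\leq\frac{R_0^2}2+2Bt_T ,
\]
which is the second bound. The last statement follows from Lemma~\ref{lem:regular} and Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Here $FR=(-\infty,1]$, and $L'<0$ on $FR$. The set $\mathcal N(w)$ is empty for $w<1$, and $\mathcal N(1)=\{1\}$. So $1$ is the only KKT point.

(a) The mean of the bracket in \eqref{eq:update} is
\[
F(w)=w-y+\rho\max\{\varepsilon,|w-y|\}\,VP(w),\qquad VP(w)=\min\{1,(w-1)^+\}.
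\]
For $w\leq2$ this equals $(y-w)(\rho(w-1)^+-1)$. For $w\geq2$ it is at least $(\rho-1)\max\{\varepsilon,|w-y|\}$. So $F$ is continuous, vanishes only at $w^*:=1+1/\rho$, has a positive derivative there, and grows linearly at $\pm\infty$. Hence $F(w)(w-w^*)\geq a(w-w^*)^2$ for some $a>0$. The square of the bracket is at most $K(1+(w-w^*)^2)$ for a constant $K$. With $\Delta_k:=\E(w_k-w^*)^2$, this gives
\[
\Delta_{k+1}\leq(1-2a\eta_k+K\eta_k^2)\Delta_k+K\eta_k^2 .
\]
Since $\eta_k\to0$ and $\sum_k\eta_k=\infty$, it follows that $\Delta_k\to0$. The function $VP$ is continuous and $VP(w^*)=1/\rho$, which proves (a).

(b) Suppose that $(w_k)$ converges. A violation moves the iterate by at least $\varepsilon\beta_k-o(1)$, so only finitely many violations occur. Eventually $w_{k+1}-y=(1-\eta_k)(w_k-y)$, and therefore $w_k\to y>2$. But every sample violates the constraint when $w_k>2$, which is a contradiction.
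\end{proof}

\end{document}
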